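# UNIVERSAL CONSISTENCY OF WAVELET REGRESSION ESTIMATORS BASED ON BIASED DATA: A NECESSARY AND SUFFICIENT CONDITION

Claude

*Autonomous unpublished manuscript*

Guo and Kou proved that a wavelet regression estimator based on biased data is mean $L^p$ consistent if the response is bounded, the weight is bounded above and below, and the design density is bounded below. This paper allows all three to be arbitrary. For $1\le p<\infty$, we find an explicit necessary and sufficient condition for some estimator to be consistent at every distribution whose regression function lies in $L^p$. Whenever the condition holds, a truncated wavelet estimator has this property, in the mean and almost surely.

*AMS 2020 Subject Classification:* 62G08, 62G20, 42C40.

*Key words:* universal consistency, regression estimation, biased data, wavelets, Baire category.

## 1. INTRODUCTION

Suppose that a random pair $(U,V)\in\mathbb R^d\times\mathbb R$ has an unknown density $g$, and that we observe an i.i.d. sample $(X_1,Y_1),\dots,(X_n,Y_n)$ from the biased density
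$$f(x,y)=\frac{\omega(x,y)g(x,y)}{\mu},\qquad \mu=\mathbb E\,\omega(U,V)<\infty .$$
The weight $\omega>0$, a real function $\rho$ and the density $h$ of $U$ are known finite Borel functions, while $\mu$ is unknown. Put
$$r(x)=\mathbb E(\rho(V)\mid U=x),\qquad m(x)=\mathbb E(|\rho(V)|\mid U=x)$$
on $D=\{h>0\}$. Functions on $D$ are always extended by zero. We wish to estimate $r$ in $L^p=L^p(\mathbb R^d)$, where $1\le p<\infty$.

For $r$ in a Besov space, convergence rates are due to Chesneau and Shirazi [3] and to Kou and Liu [9, 10]. Kou and Chesneau [8] treat derivatives and dependent samples. Without smoothness, Liu and Xu [12] prove $L^p$ consistency for biased density estimation. The closest result to ours is Theorem 1 of Guo and Kou [5]: if
$$\omega\sim1,\qquad h\gtrsim1,\qquad \rho\in L^\infty,\tag{1}$$
then a linear wavelet estimator with $2^{jd}\sim n^{1/3}$ satisfies $\mathbb E\|\widehat r_n-r\|_p^p\to0$ whenever $r\in L^p$. No density is bounded below on $\mathbb R^d$, so the second condition has to be read on $D$. Thus (1) excludes Gaussian designs, unbounded responses and length bias on a half-line.

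For unbiased data, Antoniadis, Pensky and Sapatinas [1] obtain rates for smooth $r$ when $h$ has zeros. Stone [13] obtains consistency for every design if $\mathbb E|Y|^p<\infty$, with the error integrated against the design distribution.

We ask for which triples $(\omega,\rho,h)$ the single assumption $r\in L^p$ permits consistent estimation, and answer this for all triples. Theorem 1 replaces (1) by an integrability condition, which is automatic if, for instance, $\rho\ge0$. Theorem 2 weakens that condition for some weights by choosing the estimation region from the data. Theorem 3 shows that if these two theorems fail to cover all distributions of a model, then no estimator does.

Some ingredients are known. Truncation of inverse weights is standard; see Ionides [7]. Wang and Goel [14] estimate the mass lost by truncation when the weights have mean one. In our model their mean $1/\mu$ is unknown, and Theorem 2 obtains the missing information from the constraint $r\in L^p$. The lower bound uses the observation of Bahadur and Savage [2] that rare values can change a mean, and the topological approach to consistency of Le Cam and Schwartz [11] and Dembo and Peres [4].

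## 2. WAVELETS AND FIVE LEMMAS

We write $A\lesssim B$ if $A\le cB$ for a constant $c$, and $A\sim B$ if also $B\lesssim A$. Lebesgue measure is denoted by $|\cdot|$, and $z_+=\max(z,0)$. Throughout,
$$w(x,y)=\omega(x,y)h(x),\qquad \eta(x)=e^{-|x|}.$$

A *conditional density* is a Borel function $q\ge0$ on $D\times\mathbb R$ with $\int q(x,y)\,dy=1$ for a.e. $x$. For $g=hq$, the quantities of Section 1 are
$$\mu_q=\iint wq,\qquad f_q=\frac{wq}{\mu_q},\qquad m_q=\int|\rho|q\,dy,\qquad r_q=\int\rho q\,dy .$$
The subscript is dropped when $q$ is fixed. We work with the largest class on which the problem makes sense,
$$\mathcal G_p=\{q:\ \mu_q<\infty,\ \ m_q<\infty\text{ a.e.},\ \ r_q\in L^p\},$$
and assume that it is not empty. Functions equal a.e. are identified.

Let $\varphi$ be a real, bounded, compactly supported orthonormal scaling function of a multiresolution analysis of $L^2(\mathbb R^d)$, such as a tensor product of Daubechies functions. Put
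$$\varphi_{j,k}=2^{jd/2}\varphi(2^j\cdot-k),\qquad K_j(t,x)=\sum_{k\in\mathbb Z^d}\varphi_{j,k}(t)\varphi_{j,k}(x),\qquad P_ju=\int K_j(\cdot,x)u(x)\,dx .$$
The following facts are standard ([6, 12]; see also [5, Section 2]). For some $c>0$ and all $u\in L^p$,
$$|K_j(t,x)|\lesssim2^{jd}\mathbf 1_{\{|t-x|\le c2^{-j}\}},\qquad \|P_ju\|_p\lesssim\|u\|_p,\qquad \lim_{j\to\infty}\|P_ju-u\|_p=0.\tag{2}$$
Rosenthal's inequality [6] gives, for i.i.d. variables with $|\xi_i|\le C$ and $s\ge2$,
$$\mathbb E\Big|\frac1n\sum_{i=1}^n(\xi_i-\mathbb E\xi_i)\Big|^s\le c_sC^sn^{-s/2}.\tag{3}$$

Fix deterministic levels $j=j_n\ge0$ and thresholds $M=M_n\ge1$ such that
$$j\to\infty,\qquad M\to\infty,\qquad M^22^{jd}\lesssim n^\gamma\ \text{ for some }\gamma<\tfrac12.\tag{4}$$
One choice is $2^{jd}\sim n^{1/3}$ and $M=n^{1/20}$. Let $B_n=\{x:|x|^d\le M\}$ and
$$T_n\zeta=\frac1n\sum_{i=1}^n\zeta(X_i,Y_i)K_j(\cdot,X_i).$$

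**LEMMA 2.1.** *Let $s\ge\max(2,p)$. Uniformly over Borel functions $\zeta$ with $|\zeta(x,y)|\le M\mathbf 1_{B_n}(x)$,*
$$\mathbb E\|T_n\zeta-\mathbb ET_n\zeta\|_p^s\lesssim n^{-s(1/2-\gamma)}.$$

*Proof.* The function $\xi=T_n\zeta-\mathbb ET_n\zeta$ vanishes outside a deterministic ball $B$ with $|B|\lesssim M$. By (2) and (3), $\mathbb E|\xi(t)|^s\lesssim(M2^{jd}n^{-1/2})^s$. Hölder's inequality gives
$$\mathbb E\|\xi\|_p^s\le|B|^{s/p-1}\int_B\mathbb E|\xi(t)|^s\,dt\lesssim(M^22^{jd}n^{-1/2})^s .\qquad\square$$

We next describe the response values that biased sampling can hide. For Borel $\psi:\mathbb R\to\mathbb R$, $L\ge0$ and $x\in D$, define
$$\Lambda_L\psi(x)=\operatorname*{ess\,inf}_y\{\psi(y)+Lw(x,y)\},\qquad \kappa_L(x)=\operatorname*{ess\,sup}_y\,(|\rho(y)|-Lw(x,y))_+ .$$
These are Borel functions by Tonelli's theorem. As $L\to\infty$, they have monotone limits $\Lambda\psi$ and $\kappa$, possibly infinite. Put
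$$a=\Lambda\rho,\qquad b=-\Lambda(-\rho),\qquad D_\infty=\{\kappa=\infty\},$$
so that $\kappa=\max(0,-a,b)$. Finally, with $\infty\cdot0=0$, let
$$\sigma=\begin{cases}\max(0,a,-b)&\text{on }D\setminus D_\infty,\\ \Lambda|\rho|&\text{on }D_\infty,\end{cases}\qquad\quad
\kappa^*=\begin{cases}\kappa&\text{if }\sigma\in L^p,\\ \infty\cdot\mathbf 1_{D_\infty}&\text{if }\sigma\notin L^p.\end{cases}\tag{5}$$
None of these functions depends on $q$. The next lemma explains their meaning.

**LEMMA 2.2.** (i) *If $\Lambda\psi(x)=z$ is finite, then for every $\varepsilon>0$ the set $\{y:|\psi(y)-z|<\varepsilon,\ \omega(x,y)<\varepsilon\}$ has positive measure.*

(ii) *Where $\kappa$ and $\sigma$ are finite, $-\infty<a\le b<\infty$, $\kappa=\max(|a|,|b|)$ and $\sigma=\operatorname{dist}(0,[a,b])$.*

*Proof.* (i) Choose $L\ge1/h(x)$ with $\Lambda_L\psi(x)>z-\varepsilon/2$. Since $\Lambda_{3L}\psi(x)\le z$, there is a set of $y$ of positive measure on which
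$$z-\varepsilon/2<\psi+Lw<\psi+3Lw<z+\varepsilon/2 .$$
On it $\omega\le Lw<\varepsilon/2$ and $|\psi-z|<\varepsilon$.

(ii) Both $a$ and $-b$ lie in $[-\kappa,\sigma]$. Part (i) with $\psi=\rho$ gives $\operatorname{ess\,sup}_y(\rho-Lw)\ge a$ for every $L$. Hence $b\ge a$, and the two formulas follow. □

**LEMMA 2.3.** (i) *Let $G\subset D\times\mathbb R$ be a Borel set whose sections $G_x$ have positive measure for all $x$ in a Borel set $S$. There is a conditional density $\nu$ on $S\times\mathbb R$ that vanishes off $G$ and has $m_\nu<\infty$.*

(ii) *Let $u\ge0$ be Borel, finite a.e. and not in $L^p$. Let $0\le H\in L^1$ and $R,\varepsilon>0$. There is a Borel set $S\subset\{0<u<\infty\}$ with $\|u\mathbf 1_S\|_p=R$ and $\int_SH\le\varepsilon$.*

*Proof.* (i) Let $\nu(x,\cdot)$ be uniform on $G_x\cap\{y:|y|+|\rho(y)|\le l(x)\}$, where $l(x)$ is the least integer for which this set has positive measure.

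(ii) The measure $u^p\,dx$ is infinite, $\sigma$-finite and atomless. Hence $\{0<u<\infty\}$ contains infinitely many disjoint sets of mass $R^p$. The integrals of $H$ over them tend to zero. □

Define a metric on $\mathcal G_p$ by
$$\Delta(q,q')=\iint w|q-q'|+\|r_q-r_{q'}\|_p+\int_Dh\,\min\Big\{1,\int(1+|\rho|)|q-q'|\,dy\Big\}dx .$$

**LEMMA 2.4.** *The space $(\mathcal G_p,\Delta)$ is complete, and $q\mapsto f_q$ is continuous from it into $L^1(\mathbb R^{d+1})$.*

*Proof.* It suffices to consider sequences with $\sum_l\Delta(q_l,q_{l+1})<\infty$. For a.e. $x\in D$ we then have $\sum_l\int(1+|\rho|)|q_{l+1}-q_l|\,dy<\infty$. So $q_l$ converges a.e. to some $q$, and for a.e. $x$ the convergence also holds in $L^1((1+|\rho|)dy)$. Thus $q$ is a conditional density, $m_q<\infty$ a.e., and $r_{q_l}\to r_q$ a.e. Fatou's lemma gives $q\in\mathcal G_p$ and $\Delta(q_l,q)\to0$.

Continuity follows from $\|f_q-f_{q'}\|_1\le2\mu_q^{-1}\iint w|q-q'|$. □

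The last lemma carries the lower bound. We change the regression function by a large amount, and then undo the change with responses that are almost never observed.

**LEMMA 2.5.** *Suppose that $\min(m_{q_0},\kappa^*)\notin L^p$ for some $q_0\in\mathcal G_p$. Let $q\in\mathcal G_p$, let $O$ be a neighbourhood of $q$, and let $R>0$. There exist $q'\in\mathcal G_p$ and, for all small $\varepsilon>0$, elements $q_\varepsilon\in O$ such that*
$$\|r_{q'}-r_q\|_p\ge R,\qquad \lim_{\varepsilon\to0}\|f_{q_\varepsilon}-f_{q'}\|_1=0 .$$

*Proof.* By (5), either $m_{q_0}\mathbf 1_{D_\infty}\notin L^p$, or else $\sigma\in L^p$ and $\min(m_{q_0},\kappa)\mathbf 1_{D\setminus D_\infty}\notin L^p$. Put $m^+=\int\rho_+q_0\,dy$, so that $m_{q_0}\le2m^++|r_{q_0}|$. Replacing $\rho$ by $-\rho$ exchanges $-a$ and $b$ and preserves $\kappa$, $\sigma$ and $\Delta$. We may therefore assume one of the following:

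- **(I)** $u:=m^+\mathbf 1_{\{a=-\infty\}}\notin L^p$;
- **(II)** $\sigma\in L^p$ and $u:=\min(m^+,(-a)_+)\mathbf 1_{D\setminus D_\infty}\notin L^p$.

Let $0<\delta<1$ and $H=h+|r_q|^p+\int w(q+q_0)\,dy$. Lemma 2.3(ii) gives $S\subset\{0<u<\infty\}$ with
$$\|\delta u\mathbf 1_S\|_p=R+1,\qquad \int_SH\le\delta^p .$$
Put $\tau=\delta u/m^+\le1$ on $S$ and $\tau=0$ elsewhere. With $\pi=\int q_0\mathbf 1_{\{\rho>0\}}\,dy$, define the conditional density
$$q'=(1-\tau\pi)q+\tau q_0\mathbf 1_{\{\rho>0\}} .$$
Then $|q'-q|\le(q+q_0)\mathbf 1_S$ and $r_{q'}=r_q-\tau\pi r_q+\delta u\mathbf 1_S$. Hence
$$\iint w|q'-q|\le\delta,\qquad \|r_{q'}-r_q-\delta u\mathbf 1_S\|_p\le\delta .\tag{6}$$
In particular $q'\in\mathcal G_p$ and $\|r_{q'}-r_q\|_p\ge R$. Now let $0<\varepsilon<1$.

*Case (I).* For $x\in S$ we have $\Lambda_L\rho(x)=-\infty$ for every $L$. Therefore
$$\{y:\rho(y)\le-\varepsilon^{-1}u(x)(1+\omega(x,y))\}$$
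has positive measure. Take $\nu$ carried by these sets, as in Lemma 2.3(i). Put $t=\delta u/m_\nu$ on $S$ and $t=0$ elsewhere. On $S$,
$$t\Big(1+\int\omega\nu\,dy\Big)\le\varepsilon,\qquad tr_\nu=-\delta u .$$
The conditional density $q_\varepsilon=(1-t)q'+t\nu$ equals $q$ off $S$ and satisfies
$$\iint w|q_\varepsilon-q'|\le\varepsilon(\mu_{q'}+1),\qquad r_{q_\varepsilon}=r_{q'}-tr_{q'}-\delta u\mathbf 1_S .$$
So $q_\varepsilon\in\mathcal G_p$ and $f_{q_\varepsilon}\to f_{q'}$ in $L^1$. By (6) and $\int_Sh\le\delta$,
$$\Delta(q_\varepsilon,q)\le3\delta+\varepsilon(1+\mu_{q'}+\|r_{q'}\|_p).$$
Taking $\delta$ small proves the lemma in this case.

*Case (II).* Discard the null set where $\sigma=\infty$. For $x\in D\setminus D_\infty$, let $\theta(x)$ be the point of $[a(x),b(x)]$ nearest to $-u(x)\mathbf 1_S(x)$. Then
$$|\theta+u\mathbf 1_S|\le\sigma .$$
Off $S$ this is Lemma 2.2(ii). On $S$ we have $a\le-u<0$, so the left side is $(-u-b)_+\le\sigma$.

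By Lemmas 2.2(i) and 2.3(i), over $D\setminus D_\infty$ there are conditional densities carried by $\{|\rho-a|<\eta,\ \omega<\varepsilon\}$ and by $\{|\rho-b|<\eta,\ \omega<\varepsilon\}$. Let $\nu$ be their mixture, with the coefficients that express $\theta$ as a convex combination of $a$ and $b$ (equal coefficients if $a=b$). Over $D_\infty$, let $\nu$ be carried by $\{\,||\rho|-\sigma|<\eta,\ \omega<\varepsilon\}$. Then
$$\mu_\nu\le\varepsilon,\qquad |r_\nu+u\mathbf 1_S|\le\sigma+\eta,\qquad m_\nu\le\Theta:=\sigma+\eta+\kappa\mathbf 1_{D\setminus D_\infty}.\tag{7}$$
The function $\Theta$ is finite a.e. and does not depend on $\delta$ or $\varepsilon$.

Put $q_\varepsilon=(q'+\delta\nu)/(1+\delta)\in\mathcal G_p$. As $\varepsilon\to0$,
$$f_{q_\varepsilon}=\frac{w(q'+\delta\nu)}{\mu_{q'}+\delta\mu_\nu}\to f_{q'}\quad\text{in }L^1 .$$
Since $(1+\delta)(q_\varepsilon-q)=(q'-q)+\delta(\nu-q)$, (6) and (7) bound the three terms of $\Delta(q_\varepsilon,q)$ by
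$$\delta(2+\mu_q),\qquad \delta(1+\|\sigma+\eta\|_p+\|r_q\|_p),\qquad \delta+\int_Dh\min\{1,\delta(2+\Theta+m_q)\}\,dx .$$
These bounds do not involve $\varepsilon$ and tend to zero with $\delta$. Hence $q_\varepsilon\in O$ if $\delta$ is small. □

## 3. WAVELET ESTIMATORS AND THEOREMS

Write $[z]_M=\max(-M,\min(z,M))$. For a Borel set $E\subset D$, define
$$\widehat r_n^{\,E}=\sum_k\widehat\alpha_{j,k}\varphi_{j,k},\qquad
\widehat\alpha_{j,k}=\frac{\widehat\mu_n}n\sum_{i=1}^n\Big[\frac{\rho(Y_i)}{\omega(X_i,Y_i)h(X_i)}\Big]_M\mathbf 1_{E\cap B_n}(X_i)\varphi_{j,k}(X_i),$$
where $j$ and $M$ satisfy (4) and
$$\widehat\mu_n=\min\Big\{M,\Big(\frac1n\sum_{i=1}^n\Big[\frac1{\omega(X_i,Y_i)}\Big]_M\Big)^{-1}\Big\}.$$

An *estimator* is any sequence $(R_n)$ of measurable maps from the sample to $L^p$. It may depend on $\omega,\rho,h$ and $p$. We call it *fully consistent at $q$* if
$$\|R_n-r\|_p\to0\ \text{ almost surely}\qquad\text{and}\qquad\mathbb E\|R_n-r\|_p^s\to0\ \text{ for every }s>0 .$$
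Our first estimator uses a deterministic region and does not depend on $p$:
$$\widehat r_n=\widehat r_n^{\,A_n},\qquad A_n=\{x\in D:\kappa_M(x)\le\kappa(x)+\eta(x)\}.$$

**THEOREM 1.** *For arbitrary $\omega,\rho,h$ and $1\le p<\infty$, the estimator $\widehat r_n$ is fully consistent at every $q\in\mathcal G_p$ with $\min(m,\kappa)\in L^p$.*

*Remark 1.* Under (1), $\kappa_M=\kappa=0$ and neither truncation acts once $n$ is large. The estimator is then that of [5], with the terms having $X_i\notin B_n$ omitted. If $D$ is bounded, the two coincide for all large $n$.

*Remark 2.* We have $\kappa=0$ as soon as $|\rho(y)|/\omega(x,y)$ is bounded in $y$ for each fixed $x$. The theorem then needs only $r\in L^p$, whatever $h$ is.

*Proof.* Call events $\Omega_n$ *typical* if $\mathbb P(\Omega_n^c)=O(n^{-s})$ for every $s$. Say that $\xi_n\to\xi$ *rapidly* if the events $\{|\xi_n-\xi|\le\varepsilon\}$ are typical for each $\varepsilon>0$.

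We begin with a reduction that also holds for random regions $E$. Put $\zeta_E=[\rho/w]_M\mathbf 1_{E\cap B_n}$, so that $\widehat r_n^{\,E}=\widehat\mu_nT_n\zeta_E$. Since $\mathbb E[1/\omega(X_1,Y_1)]_M\to1/\mu$, (3) and (4) show that $\widehat\mu_n\to\mu$ rapidly. Moreover,
$$\|\widehat r_n^{\,E}-r\|_p\le\frac{\widehat\mu_n}\mu\|\mu T_n\zeta_E-r\|_p+\Big|\frac{\widehat\mu_n}\mu-1\Big|\,\|r\|_p .$$
Rapid convergence of the left side to zero gives almost sure convergence by the Borel–Cantelli lemma. It also gives convergence of all moments, because $\|\widehat r_n^{\,E}\|_p\lesssim M^22^{jd}\lesssim n$. It therefore suffices to prove
$$\|\mu T_n\zeta_E-r\|_p\to0\quad\text{rapidly}.\tag{8}$$

Let $r^{(M)}=\int w[\rho/w]_M\,q\,dy$. Then
$$|r-r^{(M)}|\le\beta_n:=\int(|\rho|-Mw)_+\,q\,dy\le\min(m,\kappa_M).\tag{9}$$
Since $m<\infty$ a.e., $\beta_n\to0$ a.e. For deterministic $E$ we have $\mu\,\mathbb ET_n\zeta_E=P_j(r^{(M)}\mathbf 1_{E\cap B_n})$. Hence (2) gives
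$$\|\mu T_n\zeta_E-r\|_p\lesssim\|T_n\zeta_E-\mathbb ET_n\zeta_E\|_p+\|\beta_n\mathbf 1_E\|_p+\|r\mathbf 1_{D\setminus(E\cap B_n)}\|_p+\|P_jr-r\|_p,\tag{10}$$
with a constant independent of $n$ and $E$.

Take $E=A_n$. The first term tends to zero rapidly by Lemma 2.1. The second tends to zero by dominated convergence, since $\beta_n\mathbf 1_{A_n}\le\min(m,\kappa)+\eta\in L^p$. So does the third, since each $x\in D$ lies in $A_n\cap B_n$ for all large $n$. The fourth tends to zero by (2). This proves (8). □

Now suppose that $\sigma\notin L^p$. The variable $1/\omega(X_1,Y_1)$ has mean $1/\mu$, and truncation lowers this mean. We construct variables $W_l$ that have nearly the same mean but are bounded above, so that truncation raises their means. Comparing the two gives an observable bound on the mass lost by truncation.

For $x\in D_\infty$ put $\bar\rho(x,y)=|\rho(y)|$. For other $x\in D$, put $\bar\rho(x,y)=\rho(y)$ if $a(x)\ge-b(x)$, and $\bar\rho(x,y)=-\rho(y)$ otherwise. The functions
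$$\sigma_L(x)=\mathbf 1_{\{|x|\le L\}}\min\Big\{L,\Big(\operatorname*{ess\,inf}_y\{\bar\rho(x,y)+Lw(x,y)\}\Big)_+\Big\}$$
belong to $L^p$ and increase to $\sigma$. For $l\ge1$, let $L_l$ be the least positive integer with $\|\sigma_{L_l}\|_p\ge4^l$, and set
$$u_l=\sigma_{L_l},\qquad \psi_l=\frac{u_l^{p-1}\mathbf 1_{\{u_l>0\}}}{\|u_l\|_p^p},\qquad W_l(x,y)=\psi_l(x)\frac{u_l(x)-\bar\rho(x,y)}{w(x,y)} .$$
Put $N=\sqrt M$, $\mathcal L_n=\{l\ge1:4^l\le N,\ L_l^p\le N\}$ and
$$Z_l=\frac1n\sum_{i=1}^n\Big([W_l(X_i,Y_i)]_N-\Big[\frac1{\omega(X_i,Y_i)}\Big]_N\Big).$$
Let $\hat l$ be the largest $l\in\mathcal L_n$ with $Z_l\le2^{-l}$, or $0$ if there is none. Our second estimator is
$$\widetilde r_n=\widehat r_n^{\,E_{\hat l}},\qquad E_0=D_\infty,\qquad E_l=D_\infty\cup\{h\ge1/l,\ \kappa_l\le l\}\quad(l\ge1).$$

**THEOREM 2.** *If $\sigma\notin L^p$, then $\widetilde r_n$ is fully consistent at every $q\in\mathcal G_p$ with $m\mathbf 1_{D_\infty}\in L^p$.*

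*Proof.* Inside expectations, $W_l$ and $\omega$ are evaluated at $(X_1,Y_1)$. The function $\bar r=\int\bar\rho q\,dy$ equals $m$ on $D_\infty$ and $\pm r$ elsewhere. Hence $C_0=\|\bar r\|_p/\mu$ is finite.

Where $u_l>0$, we have $u_l-\bar\rho\le L_lw$ for a.e. $y$. Thus $W_l\le L_l\psi_l\le L_l^p$ a.e. Also $\int\psi_lu_l=1$, and Hölder's inequality gives $\int\psi_l|\bar r|\le4^{-l}\|\bar r\|_p$. Tonelli's theorem, applied to $L_l^p-W_l$, shows that $W_l$ is integrable and
$$\mathbb EW_l=\frac1\mu\Big(1-\int\psi_l\bar r\Big),\qquad\Big|\mathbb EW_l-\frac1\mu\Big|\le C_04^{-l}.\tag{11}$$

By (3), $\mathbb P(|Z_l-\mathbb EZ_l|>1/N)\lesssim(Mn^{-1/2})^s$ for every $s\ge2$, uniformly in $l$. The set $\mathcal L_n$ has at most $N$ elements. Therefore the events
$$\Omega_n=\{|Z_l-\mathbb EZ_l|\le1/N\text{ for all }l\in\mathcal L_n\}$$
are typical.

Fix $l$ with $2^l>C_0$. By (11), $\lim_n\mathbb EZ_l=\mathbb EW_l-1/\mu<2^{-l}$. So for all large $n$ we have $l\in\mathcal L_n$, and $\hat l\ge l$ on $\Omega_n$. Thus
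$$\hat l\to\infty\quad\text{uniformly on }\Omega_n .\tag{12}$$

For $l\in\mathcal L_n$ we have $[W_l]_N\ge W_l$ a.e. Hence (11) gives
$$\mathbb EZ_l\ge\mathbb E(1/\omega-N)_+-C_04^{-l}.$$
On $\Omega_n\cap\{\hat l\ge1\}$, it follows that
$$\mathbb E(1/\omega-N)_+\le2^{-\hat l}+N^{-1}+C_04^{-\hat l}\le(2+C_0)2^{-\hat l}.\tag{13}$$

We turn this into a bound on $\beta_n$. Let $l\in\mathcal L_n$ and $x\in E_l\setminus D_\infty$. Then $w\ge\omega/l$, and $|\rho|\le l+lw$ for a.e. $y$. Since $l+l^2\le4^l\le N$, we also have $M-l\ge l^2N$. Consequently $(|\rho|-Mw)_+\le l(1-N\omega)_+$. Using $\int(1-N\omega)_+q\,dy\le1$ and $lh(x)\ge1$, we obtain
$$\int_{E_l\setminus D_\infty}\beta_n^p\le l^{p+1}\iint(1-N\omega)_+\,hq=\mu\,l^{p+1}\,\mathbb E(1/\omega-N)_+ .$$
By (13), on $\Omega_n\cap\{\hat l\ge1\}$,
$$\|\beta_n\mathbf 1_{E_{\hat l}}\|_p^p\le\|\beta_n\mathbf 1_{D_\infty}\|_p^p+\mu(2+C_0)\,\hat l^{\,p+1}2^{-\hat l}.$$
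The right side tends to zero uniformly on $\Omega_n$, by (9), dominated convergence and (12).

Apply (10) to each $E_l$ and then put $l=\hat l$. The maximum of the first term over $l\in\mathcal L_n\cup\{0\}$ tends to zero rapidly, by Lemma 2.1 and a union bound. The second term has just been treated. The third tends to zero uniformly on $\Omega_n$ by (12), because $E_l\uparrow D$. The fourth tends to zero by (2). Hence (8) holds for $E=E_{\hat l}$. □

We can now state the characterization. For $\lambda>0$, call a rational number $v$ *$\lambda$-admissible at $x\in D$* if $0<v\le\kappa^*(x)$ and both sets
$$\{y:\ \pm\rho(y)\ge v,\ \ \lambda\,\omega(x,y)h(x)\le v^{p-1}|\rho(y)|\}\tag{14}$$
have positive measure. Let $\Gamma_\lambda(x)$ be the supremum of these $v$, or $0$ if there are none. This Borel function is determined by $\omega,\rho,h,p$ and $\lambda$. Put $r_n^*=\widehat r_n$ if $\sigma\in L^p$, and $r_n^*=\widetilde r_n$ otherwise.

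**THEOREM 3.** *For arbitrary $\omega,\rho,h$ and $1\le p<\infty$, the following are equivalent.*

(i) *Some estimator satisfies $\|R_n-r_q\|_p\to0$ in probability for every $q\in\mathcal G_p$.*

(ii) *The wavelet estimator $r_n^*$ is fully consistent at every $q\in\mathcal G_p$.*

(iii) *$\min(m_q,\kappa^*)\in L^p$ for every $q\in\mathcal G_p$.*

(iv) *$\Gamma_\lambda\in L^p$ for some $\lambda>0$.*

*If they fail, then for every estimator and every $C>0$ there is $q\in\mathcal G_p$ with*
$$\limsup_{n\to\infty}\mathbb P_q(\|R_n-r_q\|_p>C)\ge\tfrac12 .\tag{15}$$

*Remark 3.* The theorem concerns the whole class $\mathcal G_p$. Smaller classes may admit consistent estimators when (iv) fails. The case $p=\infty$ is not considered here.

*Proof.* Theorems 1 and 2 give (iii)⇒(ii), and (ii)⇒(i) is clear.

*(i)⇒(iii).* Suppose that (iii) fails. We prove the last assertion of the theorem, which rules out (i). Assume that, for some estimator and some $C$, (15) is false for every $q\in\mathcal G_p$. Put
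$$O_l=\bigcup_{n\ge l}\big\{q\in\mathcal G_p:\mathbb P_q(\|R_n-r_q\|_p>C)>\tfrac12\big\}.$$
For every event $A$ determined by the first $n$ observations,
$$|\mathbb P_q(A)-\mathbb P_{q'}(A)|\le n\|f_q-f_{q'}\|_1.\tag{16}$$
If $\mathbb P_q(\|R_n-r_q\|_p>C)>1/2$, the same is true with a slightly larger $C$. Since $\|r_q-r_{q'}\|_p\le\Delta(q,q')$, Lemma 2.4 and (16) show that $O_l$ is open.

To see that $O_l$ is dense, let $O$ be an open ball of radius at most $1$ about any $q\in\mathcal G_p$. Take $q'$ and $q_\varepsilon$ from Lemma 2.5 with $R=2C+1$. Since (15) is false at $q'$, there is $n\ge l$ for which $A=\{\|R_n-r_{q'}\|_p\le C\}$ has $\mathbb P_{q'}(A)>1/2$. By (16), $\mathbb P_{q_\varepsilon}(A)>1/2$ for small $\varepsilon$. But $\|r_{q_\varepsilon}-r_{q'}\|_p>2C$, so $\|R_n-r_{q_\varepsilon}\|_p>C$ on $A$. Thus $q_\varepsilon\in O\cap O_l$.

By Lemma 2.4 and Baire's theorem, $\bigcap_lO_l$ is not empty. Its elements satisfy (15), a contradiction.

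*(iv)⇒(iii).* Given $q\in\mathcal G_p$, put $m^\pm=\int(\pm\rho)_+q\,dy$ and $u=\min(m^+,m^-,\kappa^*)$. Since $m=2\min(m^+,m^-)+|r|$, it suffices to show that $u\in L^p$.

At a point with $4\Gamma_\lambda<u<\infty$, choose a rational $v\in(u/4,u/2)$. It is not admissible although $v\le\kappa^*$, so one of the sets (14) is null. For the corresponding sign,
$$(\pm\rho)_+\le v+\lambda v^{1-p}w\quad\text{for a.e. }y .$$
Integrating against $q$ and using $m^\pm\ge2v$ gives $v^p\le\lambda\int wq\,dy$. Therefore
$$\|u\|_p^p\le4^p(\|\Gamma_\lambda\|_p^p+\lambda\mu)<\infty .$$

*(iii)⇒(iv).* Suppose that (iv) fails. Fix $q_0\in\mathcal G_p$, let $l\ge1$, and take $\lambda=4^{lp}$. There is a finite Borel function $u\notin L^p$ with $0\le u\le\Gamma_\lambda$. This is clear if $\Gamma_\lambda$ is finite a.e.; otherwise take $u$ supported on $\{\Gamma_\lambda=\infty\}$. Where $u>0$, let $v(x)$ be the first $\lambda$-admissible number exceeding $u(x)/2$ in a fixed enumeration of $\mathbb Q$. Elsewhere put $v=0$. Then $v\notin L^p$.

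Lemma 2.3 provides a set $S_l\subset\{v>0\}$ with
$$\|v\mathbf 1_{S_l}\|_p=4^l,\qquad\int_{S_l}h\le2^{-l},$$
and conditional densities $\nu^\pm$ over $S_l$ carried by the sets (14). Put $t^\pm=v/(2m_{\nu^\pm})\le1/2$ on $S_l$ and $t^\pm=0$ elsewhere, and define
$$q_l=(1-t^+-t^-)q_0+t^+\nu^++t^-\nu^- .$$
On $S_l$ we have $t^\pm r_{\nu^\pm}=\pm v/2$ and $t^\pm\int w\nu^\pm dy\le v^p/(2\lambda)$. Hence
$$|r_{q_l}|\le|r_{q_0}|,\qquad m_{q_l}\ge v\mathbf 1_{S_l},\qquad\mu_{q_l}\le\mu_{q_0}+1 .$$

Let $q=\sum_{l\ge1}2^{-l}q_l$. Almost every $x\in D$ lies in finitely many $S_l$, so $m_q<\infty$ a.e. and $q\in\mathcal G_p$. Since $v\le\kappa^*$, we get $\|\min(m_q,\kappa^*)\|_p\ge2^{-l}4^l$ for every $l$. Thus (iii) fails. □

*Remark 4.* The class $\mathcal G_p$ allows $\mathbb E|\rho(V)|=\infty$. If some $q_0\in\mathcal G_p$ has $\mathbb E|\rho(V)|<\infty$ and $m_{q_0}\mathbf 1_{D_\infty}\notin L^p$, then the $q$ in (15) can be chosen with $\mathbb E|\rho(V)|<\infty$ as well. Work in that subclass, add $\iint h|\rho||q-q'|$ to $\Delta$, and add $h(m_q+m_{q_0})$ to $H$. Lemma 2.4 is unchanged. Only Case (I) of Lemma 2.5 is needed, and there the new term is at most $2\int_Sh(m_q+m_{q_0})\le2\delta$.

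In particular, for unbiased data with uniform design and $p>1$, no estimator is consistent under the sole conditions $\mathbb E|Y|<\infty$ and $r\in L^p$. Here one takes $q_0$ symmetric in $y$ with $m_{q_0}\in L^1\setminus L^p$.

The criterion becomes simple in the usual models. We call a model *estimable* if the conditions of Theorem 3 hold.

**COROLLARY.** (a) *If $\rho$ has constant sign, or if $\kappa\in L^p$, the model is estimable. The latter holds for every $\omega$ when $\rho\in L^\infty$ and $|D|<\infty$.*

*Suppose next that $\rho$ takes each sign on a set of positive measure, and that $\int w(x,y)\,dx<\infty$ for a.e. $y$, as happens when $\omega$ is bounded or depends only on $y$.*

(b) *If $\rho\in L^\infty$, the model is estimable if and only if $\kappa\in L^p$ or $\sigma\notin L^p$.*

(c) *If $\rho\notin L^\infty$ and $\omega$ is bounded, the model is estimable if and only if $|D|<\infty$ and $\rho$ is essentially bounded on one side.*

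*Proof.* Part (a) follows from (iii), since $\kappa^*\le\kappa\le\|\rho\|_\infty$, and $m=|r|$ when $\rho$ has constant sign.

For the other parts, choose sets of positive finite measure in $\{\rho>0\}$ and $\{\rho<0\}$ on which $|\rho|$ and $\int w\,dx$ are bounded. A mixture of the two uniform densities gives $q_0\in\mathcal G_p$ with $r_{q_0}=0$ and $m_{q_0}$ a positive constant on $D$.

In (b), $\kappa$ is bounded. Testing (iii) on $q_0$ shows that (iii) is equivalent to $\kappa^*\in L^p$. By (5), this is the stated condition.

In (c), $\kappa^*=\infty$ on $D$, so (iii) applied to $q_0$ forces $|D|<\infty$. If $\rho$ is essentially unbounded on both sides, then $\Gamma_\lambda=\infty$ on $D$ for every $\lambda$. Conversely, if $\rho\ge-C$ or $\rho\le C$ a.e., then $m\le|r|+2C\mathbf 1_D$. This gives (iii) when $|D|<\infty$. □

*Example 1.* Let $\rho(y)=y$ and $\omega=(1+|y|)^\alpha$. If $\alpha\ge1$, then $\kappa=0$. If $\alpha<1$, then $\kappa=\Gamma_\lambda=\infty$ on $D$. Hence, for every $h$ and $p$, the model is estimable exactly when $\alpha\ge1$. Size bias can therefore make estimable a model that is not estimable from unbiased data.

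*Example 2.* Let $h$ be Gaussian, $\rho(y)=\tanh y$ and $\vartheta(x)=(2+|x|)^{-1}$. Part (b) of the Corollary and Lemma 2.2(ii) give the following table. The last two weights are redefined to be $1$ on the null sets where they vanish.

| $\omega(x,y)$ | $[a,b]$ | Estimable |
|---|---|---|
| $e^{-y^2}$ | $[-1,1]$ | for no $p$ |
| $1+\rho(y)$ | $\{-1\}$ | for all $p$ |
| $\lvert\rho(y)^2-\vartheta(x)^2\rvert$ | $[-\vartheta,\vartheta]$ | exactly for $p>d$ |
| $(1-\rho(y))\lvert\rho(y)-\vartheta(x)\rvert$ | $[\vartheta,1]$ | exactly for $p\le d$ |

The first row shows that the conditions on $\omega$ and $h$ in (1) cannot both be deleted, whatever estimator is used. By Remark 2 and part (a) of the Corollary, either one can be deleted alone.
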